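# A Short Proof of the Error Bounds for Sequential Prediction of Binary Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Merhav, Feder, and Gutman on predicting an unknown binary source gives a lower bound on the expected number of extra errors, together with an upper bound for the majority predictor. A short proof is presented. The extra errors of this predictor are written as a telescoping sum, which yields the constant and an exponentially small remainder at once. The same identity covers Markov sources and gives their constant in closed form. The Bernoulli theorem and the Markov lower bound are obtained as originally stated. The Markov upper bound is shown to lack one term, and is proved with that term restored.**

***Index Terms*—Universal prediction, majority predictor, Bernoulli processes, Markov sources, potential functions.**

## I. Introduction

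In [1], Merhav, Feder, and Gutman determined the cost of not knowing the parameter $\theta\ne1/2$ of a Bernoulli source. Under one of the sources $\theta$ and $1-\theta$, any predictor incurs at least $1/(2|1-2\theta|)-o(1)$ expected extra errors, and the majority predictor never exceeds this constant. This result and its Markov extension [1, Theorems 1 and 2] are our subject. The large deviations results of [1] are not treated here.

The proof in [1] begins with a test between the two sources, credited there also to Rissanen, which reduces the problem to evaluating the majority predictor. Most of the work lies in this evaluation, which compares two factorizations of a random walk generating function [2]. A second route, the shortest earlier one known to us, starts from [1, Lemma 1] (see also [3] and [4, Section 2.1]). One proves that the majority predictor loses half an error per tie against the best constant guess in hindsight. One then counts the ties by summing the central binomial series. Finally, a tail estimate converts the hindsight benchmark into the predictability.

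An equivalent problem arises for the symmetric two-armed bandit. In [5], it is analyzed by approximation with a heat equation. In [6], a discounted Bellman equation is solved, and the same constant appears as the discount factor tends to one. Minimax optimality of following the leader among several experts is studied in [7].

In this paper, we keep the two-source test of [1] and replace the evaluation by one identity, checked in three lines of arithmetic. No generating function, path counting, binomial series, or hindsight benchmark is needed, and no outside result is invoked. Verifying a cost-to-go function is a standard device. Our function is assembled from the linear and exponential solutions familiar from the gambler's ruin problem [8, ch. XIV], and it has continuous and discounted relatives in [5] and [6]. The point here is that, written in terms of the two likelihoods, it proves both Bernoulli bounds at every finite horizon and carries over to Markov sources, for which [1] leaves the constant as a series.

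## II. Bounds on the Expected Number of Extra Errors

Consider first independent bits $x_1,x_2,\ldots$ with $\Pr\{x_t=1\}=\theta$. Write $\bar\theta=1-\theta$ and $\pi_\theta=\min\{\theta,\bar\theta\}$. A possibly randomized predictor is described by the probability $f(w)$ that it guesses 1 after observing the word $w$. Let $n_e(f)$ be its number of errors on $x_1,\ldots,x_n$, and define its *excess* by
$$\rho_n(f,\theta)=E_\theta n_e(f)-n\pi_\theta .$$
Let $d(w)$ be the number of ones in $w$ minus the number of zeros. The majority predictor has $f^*(w)=1$, $1/2$, or $0$ according as $d(w)$ is positive, zero, or negative.

*Theorem 1:* Let $\theta\neq1/2$ and $c_0(\theta)=1/(2|1-2\theta|)$. There are numbers $\epsilon_n$, independent of $f$, with
$$0\le\epsilon_n\le(n+c_0(\theta))(4\theta\bar\theta)^{n/2},$$
such that the following hold for all $n$.

a) Every predictor satisfies $\max\{\rho_n(f,\theta),\rho_n(f,\bar\theta)\}\ge c_0(\theta)-\epsilon_n$.

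b) The majority predictor satisfies $\rho_n(f^*,\theta)=\rho_n(f^*,\bar\theta)=c_0(\theta)-\epsilon_n$.

Since $4\theta\bar\theta<1$, this is [1, Theorem 1] with an explicit $o(1)$ term.

*Proof of Theorem 1:* Assume $p=\theta<1/2$, and put $q=1-p$, $\delta=q-p$, and $c=1/(2\delta)$. Let $P(w)$ and $Q(w)$ be the probabilities of $w$ under $\theta$ and $\bar\theta$. Then $P\le Q$ where $d\ge0$, and $P\ge Q$ where $d\le0$. Guessing the less likely bit raises the error probability by $\delta$, so
$$\rho_n(f,\theta)=\delta\sum_{|w|<n}P(w)f(w),\qquad \rho_n(f,\bar\theta)=\delta\sum_{|w|<n}Q(w)(1-f(w)).\tag{1}$$
The predictor $f^*$ minimizes $Pf+Q(1-f)$ at every word, and hence minimizes the sum of the two excesses. Its own two excesses are equal by symmetry. Thus it suffices to compute $\rho_n(f^*,\theta)$.

Define
$$\Phi(w)=\bigl(c+\max\{d(w),0\}\bigr)\min\{P(w),Q(w)\}.\tag{2}$$
With $d,P,Q,\Phi$ on the right evaluated at $w$, we have
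$$\Phi(w0)+\Phi(w1)=\begin{cases}
(c+d-1)qP+(c+d+1)pP=\Phi-\delta P, & d>0,\\
cpP+(c+1)pP=\Phi-\delta P/2, & d=0,\\
cpQ+cqQ=\Phi, & d<0.
\end{cases}\tag{3}$$
The middle line uses $2p=1-\delta$ and $2c\delta=1$. In all three cases,
$$\delta P(w)f^*(w)=\Phi(w)-\Phi(w0)-\Phi(w1).$$
Sum over $|w|<n$. The right side telescopes, and $\Phi=c$ at the empty word, so
$$\rho_n(f^*,\theta)=c-\epsilon_n,\qquad \epsilon_n=\sum_{|w|=n}\Phi(w).$$
Finally, $\min\{P,Q\}\le\sqrt{PQ}$ gives
$$0\le\epsilon_n\le(c+n)\sum_{|w|=n}\sqrt{P(w)Q(w)}=(c+n)\,2^n(pq)^{n/2}.\qquad\square$$

We turn to a Markov source $x_0,x_1,\ldots$ with $\theta=(\theta_0,\theta_1)$ and $\theta_x=\Pr\{x_{t+1}=1\mid x_t=x\}$. As in [1], $\Theta$ is the set of irreducible aperiodic sources, and
$$G(\theta)=\{\theta_0,\bar\theta_0\}\times\{\theta_1,\bar\theta_1\}.$$
Predictors observe $x_0$. The predictor $f^*$ guesses the symbol that has most often followed the current state. If the two counts are equal, possibly both zero, there is a *tie*, and $f^*$ tosses a fair coin.

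Now let $\rho_n(f,\theta)$ be $E_\theta n_e(f)$ minus the expected number of errors of the predictor that knows $\theta$ and guesses the likelier successor. For a stationary source the subtracted term is $n\pi_\theta$, where $\pi_\theta$ is the predictability. Then $\rho_n$ equals the quantity $nR_n=E_\theta n_e(f)-n\pi_\theta$ of [1]. The constant of [1, Theorem 2] is
$$c_1(\theta)=\frac12\sum_{x=0}^1\sum_{t\ge1}P_\theta\{x_t=x,\ \text{tie at time }t\}.\tag{4}$$
It is infinite if some $\theta_x=1/2$, so we exclude that case, as in Theorem 1.

*Theorem 2:* Let $\theta\in\Theta$ with $\theta_0,\theta_1\ne1/2$, and put $C=c_0(\theta_0)+c_0(\theta_1)$.

a) If the sources are stationary, then for every $f$ and $n$ some $\theta'\in G(\theta)$ satisfies
$$\rho_n(f,\theta')\ge c_1(\theta')-o(1).\tag{5}$$
If instead $x_0$ has the same law under all four sources, then for every $f$ and $n$ some $\theta'\in G(\theta)$ satisfies
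$$\rho_n(f,\theta')\ge\rho_n(f^*,\theta').\tag{6}$$

b) We have $C=c_1(\theta)+1/2$. For every law of $x_0$ and all $n$,
$$C-o(1)\le\rho_n(f^*,\theta)\le C.$$

The $o(1)$ terms decay exponentially and do not depend on $f$.

Inequality (5) is [1, Theorem 2a)]. Part b) shows that the upper bound $c_1(\theta)$ printed in [1, Theorem 2b)] is too small by exactly $1/2$: the series (4) must include the tie at $t=0$.

The two initial conditions have to be distinguished. The argument in [1] uses stationarity in its equation (5), but a common initial law in its likelihood ratio test. The Appendix shows that (6) can fail for stationary sources. It also shows that the printed lower bound on $nR_n$ remains true under a common initial law.

*Proof of Theorem 2:* We begin with b). Fix a state $x$, condition on $x_0$, and write $|w|=t$ for $w=x_0\cdots x_t$. Put $p=\min\{\theta_x,\bar\theta_x\}$ and define $q,\delta,c$ as before. Let $P$ be the conditional law under $\theta$, and $Q$ the conditional law when $\theta_x$ is replaced by $\bar\theta_x$. Call the transition out of $x$ that has probability $p$ under $P$ *rare*. Let $d(w)$ be the number of rare transitions in $w$ minus the number of other transitions out of $x$, and define $\Phi$ by (2).

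If $w$ ends in $x$, then (3) holds as before. Otherwise $d$ is the same at $w$, $w0$, and $w1$, so $\Phi(w0)+\Phi(w1)=\Phi(w)$. By telescoping, the excess of $f^*$ incurred at state $x$ is $c-\epsilon_n$, where
$$0\le\epsilon_n\le(c+n)B_n,\qquad B_n=\sum_{|w|=n}\sqrt{P(w)Q(w)}.$$

Each term of $B_n$ is a product of one weight per transition. The weights out of $x$ sum to $\lambda=2\sqrt{pq}<1$. The weights out of the other state are its transition probabilities, and it moves to $x$ with some probability $v>0$. From either state, the two-step continuations therefore have total weight at most $1-v(1-\lambda)<1$. Hence $B_n$ decays exponentially. Adding over $x$ and averaging over $x_0$ gives the bounds in b).

To identify $c_1$, telescope $m=\min\{P,Q\}$ instead of $\Phi$. The difference $m(w)-m(w0)-m(w1)$ is $\delta P(w)$ at a tie in state $x$, and zero elsewhere. Since $\sum_{|w|=n}m(w)\le B_n\to0$,
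$$\delta\sum_{w:\ \text{tie in state }x}P(w)=1.\tag{7}$$
Thus (4), extended to $t\ge0$, equals $C$. The terms with $t=0$ contribute $1/2$, which completes b).

For a), regard $G(\theta)$ as the corners of a rectangle. Each side joins two sources that differ at one state $x$. Assign to that side the excess which these two sources incur at $x$. The four sides then account exactly for $\sum_{\theta'\in G(\theta)}\rho_n(f,\theta')$.

Fix a side and $x_0$. Let $P,Q$ be the conditional laws of the two endpoints, and let $\alpha,\beta$ be their probabilities of $x_0$. A word $w$ ending in $x$ contributes
$$\delta\,[\alpha P(w)h+\beta Q(w)(1-h)],\tag{8}$$
where $h$ is the probability that $f$ guesses the transition that is rare under $P$. If $\alpha=\beta$, then $f^*$ minimizes (8). Summing proves (6).

Now let the sources be stationary, with $0<\theta_0,\theta_1<1$. If $u$ and $v$ are the probabilities of leaving $x$ and of leaving the other state, the stationary probabilities are $v/(u+v)$ and $u/(u+v)$. Changing $u$ from $p$ to $q$ multiplies $u$ by $q/p$, and multiplies $u+v$ by a factor in $[1,q/p]$. Consequently
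$$p/q\le\alpha/\beta\le q/p.$$
Since $Q/P=(q/p)^d$, the predictor $f^*$ still minimizes (8) whenever $d\ne0$.

At a tie, $f$ can save at most $\delta P(w)|\alpha-\beta|/2$ over $f^*$. By (7), these savings total at most $|\alpha-\beta|/2$ for each of the two values of $x_0$. The saving on a side is therefore at most the absolute difference between the values of $\mu=\Pr\{x_0=1\}$ at its endpoints. Now $\mu=\theta_0/(\theta_0+\bar\theta_1)$ increases in both coordinates, and the four sides form two increasing paths. Along each path the differences add up to at most 1. Hence
$$\frac14\sum_{\theta'\in G(\theta)}\rho_n(f,\theta')\ge\frac14\sum_{\theta'\in G(\theta)}\rho_n(f^*,\theta')-\frac12=C-\frac12-o(1).$$
By b), $c_1=C-1/2$ at all four corners, and (5) follows.

In the remaining cases, $\theta_0=1$ or $\theta_1=0$. Some $\theta'\in G(\theta)$ then has a constant stationary sequence, so $c_1(\theta')=0$ and (5) is immediate. $\square$

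The argument also covers sources of order $k$ with a common initial law and with all $\theta_i\notin\{0,1/2,1\}$. The sides of the rectangle become the edges of a cube of dimension $2^k$. Every state can be reached in $k$ steps, so $B_n$ contracts every $k+1$ steps. Thus (6) holds, and the excess of $f^*$ increases to $\sum_i c_0(\theta_i)$.

## Appendix

Neither of the following arguments is used in the proofs above.

*Failure of (6) for Stationary Sources:* Take $\theta=(p,p)$ with $0<p<1/2$, and put $q=1-p$ and $\delta=q-p$. Let $\tilde f$ agree with $f^*$ except in two situations, both of them ties. At time 0 it guesses $x_0$ with probability $3/4$. At time 1, if $x_1\ne x_0$, it guesses $x_0$. For $n\ge2$, its expected saving over $f^*$ is
$$\tfrac14\bigl[\Pr\{x_1=x_0\}-\Pr\{x_1\ne x_0\}\bigr]+\tfrac12\bigl[\Pr\{x_2=x_0\ne x_1\}-\Pr\{x_2=x_1\ne x_0\}\bigr].$$
This equals $\delta^2/4$ at $(p,p)$ and $(q,q)$, $\delta/4-p\delta/2$ at $(p,q)$, and $-\delta/4+q\delta/2$ at $(q,p)$. All four values are $\delta^2/4$, so $\tilde f$ beats $f^*$ by a fixed amount throughout $G(\theta)$. For stationary sources, therefore, no choice of the function $c_1$ makes both parts of [1, Theorem 2] true.

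*The Bound on $nR_n$ for a Common Initial Law:* Let $\Pr\{x_0=1\}=\nu$ for all sources, and suppose first that $0<\theta_0,\theta_1<1$. For $\theta'\in G(\theta)$, put $u=\theta_0'$, $v=1-\theta_1'$, $\mu=u/(u+v)$, and $p_x=\min\{\theta_x,\bar\theta_x\}$. Since $\Pr\{x_t=1\}-\mu=(\nu-\mu)(1-u-v)^t$,
$$nR_n(f,\theta')-\rho_n(f,\theta')\ \longrightarrow\ \frac{(p_1-p_0)(\nu-\mu)}{u+v}\ \ge\ -\frac{uv}{(u+v)^2}\ \ge\ -\frac14 .$$
The first inequality uses $p_0\le u$, $p_1\le v$, and $-\mu\le\nu-\mu\le1-\mu$. By (6) and Theorem 2b), some $\theta'$ satisfies
$$nR_n(f,\theta')\ge C-\tfrac14-o(1)\ge c_1(\theta')-o(1).$$

If $\theta_0=1$, take $\theta'=(0,\max\{\theta_1,\bar\theta_1\})$. Then $\pi_{\theta'}=0$. The only possible tie after time 0 occurs on arrival at state 0 from state 1, so $c_1(\theta')=\nu/2$. Even the predictor that knows $\theta'$ errs on that transition, so $nR_n(f,\theta')\ge\nu-o(1)$. The case $\theta_1=0$ is symmetric. $\square$

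## References

[1] N. Merhav, M. Feder, and M. Gutman, "Some properties of sequential predictors for binary Markov sources," *IEEE Trans. Inform. Theory*, vol. 39, pp. 887–892, May 1993.

[2] F. Spitzer, *Principles of Random Walk.* New York: Springer-Verlag, 1976.

[3] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, July 1992.

[4] S. Banerjee, A. Bhatt, and C. L. Yu, "The SMART approach to instance-optimal online learning," arXiv:2402.17720, 2024.

[5] V. A. Kobzar and R. V. Kohn, "A PDE-based analysis of the symmetric two-armed Bernoulli bandit," arXiv:2202.05767, 2022.

[6] A. Hirling, G. Nicoletti, and A. Celani, "Information-directed sampling for bandits: a primer," arXiv:2512.20096, 2025.

[7] W. Kotłowski, "On minimaxity of Follow the Leader strategy in the stochastic setting," *Theoret. Comput. Sci.*, vol. 742, pp. 50–65, 2018.

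[8] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. New York: Wiley, 1968.
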